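# Optimal Regularized Convex Federated Learning under Local Differential Privacy with Large Budgets and Many Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LDP-FedSGD algorithm of Zhao et al., each vehicle sends one gradient under $\epsilon$-local differential privacy (LDP). Perturbation mechanisms are compared by worst-case variance, which can decay exponentially in $\epsilon$. We determine how much of this decay can reach the trained model. We study the worst-case excess empirical risk for $n$ convex, possibly nonsmooth, losses with subgradients in $[-1,1]^d$ and ridge parameter $\lambda$. For $n$ above an absolute constant, every protocol that uses one subgradient per vehicle has risk $\Omega(d/(\lambda n))$, even without noise. Every $\epsilon$-LDP protocol, however interactive, has risk at least $d\,e^{-2\epsilon/(d+2)}/(9\lambda n)$. For $\epsilon\ge d$ and $n$ at least a fixed polynomial in $d$ and $e^{\epsilon/(d+2)}$, we attain the latter bound up to an absolute constant, with each vehicle reporting at most once. Finally, for $\epsilon\ge d$ and $n\ge C(\epsilon/d)^3$, one-report protocols need both interaction and a number of vehicles exponential in $\epsilon/d$ to attain this rate as $\epsilon/d$ grows.

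---

Federated learning allows a cloud server to train a model on data that stay in vehicles. Under LDP, each vehicle also randomizes what it sends. Zhao et al. [1] combine the two in LDP-FedSGD: the server visits the vehicles in groups, and each vehicle returns one perturbed gradient of its loss.

**Existing mechanisms.** Two of the mechanisms in [1] are `Three-Outputs`, intended for small $\epsilon$, and `PM-SUB`, intended for large $\epsilon$. The worst-case variance of `PM-SUB` on $[-1,1]$ has order $e^{-2\epsilon/3}$, and later work lowers the constants [8], [9]. These gains pass directly to the estimation of an empirical mean. We ask whether they also pass to empirical risk minimization, the task for which LDP-FedSGD uses them.

**Proposing new protocols.** In the worst case, the exponential decay does not pass through LDP-FedSGD, whichever mechanism is used. It can be recovered by changing what the vehicles are asked. Table I states the results in terms of
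$$\sigma=e^{-\epsilon/(d+2)}.$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

**Table I.** Worst-case excess empirical risk, in units of $d/(\lambda n)$.

| Protocols | Risk | Conditions |
|---|---|---|
| One subgradient per vehicle, any mechanism | $\ge c$ | $n\ge C$ |
| One $\epsilon$-LDP report per vehicle, first group of size $m$ | $\ge c\,(m/n)(d/\epsilon)^2$ | $\epsilon\ge d$, $n\ge C(\epsilon/d)^3$ |
| All $\epsilon$-LDP protocols | $\ge\sigma^2/9$ | none |
| Our one-report $\epsilon$-LDP protocols | $\le C\sigma^2$ | $\epsilon\ge d$, $n\ge(2d/\sigma)^C$ |

Most vehicles report their gradient at a common anchor point, using a mechanism with small worst-case variance. The shape of the objective is learned from differences between two gradients of the same vehicle. We arrange that these differences are usually close to zero in the directions that matter. The relevant quantity for them is then the variance at input zero, which is only $O(e^{-\epsilon})$ for `Three-Outputs`. Thus a mechanism designed for small budgets becomes a component of an optimal protocol for large ones.

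**Contributions.**

- We determine the minimax risk up to an absolute constant for all $d$, all $\epsilon\ge d$ and all $n\ge(2d/\sigma)^C$.
- We identify two obstacles in LDP-FedSGD: its single gradient per vehicle, and the use of a large first group.
- For fixed $d\ge3$, we convert unbiased mechanisms of worst-case variance $V\le10d^2$ into learning protocols of risk at most $(1+o(1))V/(2\lambda n)$, as $n\to\infty$ and then $\epsilon\to\infty$.

**Organization.** Section I gives preliminaries and Section II discusses related work. Sections III and IV state the model and the main theorem. Section V gives the lower bounds. Sections VI and VII treat one and several model parameters, and Section VIII concludes. Longer proofs are in the Appendix.

## I. Preliminaries

**Definition 1.** A mechanism $\mathcal M$ is *$\epsilon$-LDP* if $\mathbb P[\mathcal M(x)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(x')\in S]$ for all $x,x',S$. A mechanism on $[-1,1]^d$ is *unbiased* if $\mathbb E\mathcal M(x)=x$. Its *worst-case variance* is $\sup_x\mathbb E\|\mathcal M(x)-x\|^2$.

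Norms are Euclidean unless marked otherwise.

We use a standard combination of rounding and randomized response [4], [5]. Take $K\ge2$ equally spaced levels from $-1$ to $1$ in each coordinate, and put $\kappa=K^d/(e^\epsilon-1)$. Round each coordinate of $x$ without bias to an adjacent level. With probability $\kappa/(1+\kappa)$, replace the resulting vector by a uniform grid point. Output the vector multiplied by $1+\kappa$.

We call this mechanism `Grid` when $K=\max\{2,\lfloor1/\sigma\rfloor\}$. We call it `Three-Outputs` when $d=1$ and $K=3$, since it then equals the mechanism of that name in [1] for $\epsilon\ge2$.

**Lemma 1.** Both mechanisms are unbiased and $\epsilon$-LDP.

(a) For $\epsilon\ge d$, `Grid` has outputs in $[-3,3]^d$ and worst-case variance at most $\min\{9d,Cd\sigma^2\}$.

(b) For $\epsilon\ge1$, the output $Y$ of `Three-Outputs` satisfies $|Y|\le3$ and $\mathbb EY^2\le3|x|+9e^{-\epsilon}$.

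*Proof.* See Appendix A.

## II. Related Work

*Mechanisms.* The mechanisms of [1] refine those of Duchi et al. [3] and Wang et al. [2]. The scalar rate $e^{-2\epsilon/3}$ also appears in [5], [6]. Asi et al. [7] find the optimal unbiased mechanism on the sphere. On an interval, Baek et al. [8] compute mechanisms with certified optimality gaps, and Park et al. [9] find the exact optimum for $\epsilon\le0.712$. These results concern means, which correspond to linear losses.

*Learning.* Locally private convex learning is studied in [3], [10], [11], and for budgets up to order $d$ in [5]. Chua et al. [12] treat all budgets under label privacy, for the population risk. That risk retains a sampling error as $\epsilon\to\infty$, whereas the empirical risk need not. To our knowledge, the optimal empirical risk for large budgets was not known.

*Techniques.* Anchor gradients come from SVRG [14]. They are used in a single pass in [15], and gradient differences are privatized in [16], in both cases for smooth losses. Woodworth and Srebro [13] prove query lower bounds for finite sums when the dimension grows with $n$. Our one-gradient bound already holds for $d=1$. We also borrow Shamir's approach to sampling without replacement [17], shallow ellipsoid cuts [18], dual averaging [19], description-length bounds for adaptive queries [20], peeling as in cube-root asymptotics [21], and outcome-dependent privacy accounting [22].

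## III. System Model

### A. Losses and protocols

Vehicle $i$ holds a convex loss $f_i:\mathbb R^d\to\mathbb R$ with a measurable subgradient map $g_i:\mathbb R^d\to[-1,1]^d$. The server minimizes
$$\Phi(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)+\frac\lambda2\|\theta\|^2 .$$
Write $\theta^*$ for the minimizer. Examples include regularized logistic regression and support vector machines with features in $[-1,1]^d$.

The server repeatedly selects a vehicle and a randomizer, using its coins and the earlier messages. Given the coins, the transcript $y$ has a density $\prod_i q_i(y\mid f_i,g_i)$, where $q_i$ collects the factors of vehicle $i$. The protocol is *$\epsilon$-LDP* if changing that vehicle's data changes $q_i$ by a factor of at most $e^\epsilon$.

A protocol is *one-report* if it selects each vehicle at most once. It is *one-gradient* if, in addition, each message depends on the data only through $g_i$ at one point chosen by the server. LDP-FedSGD is one-gradient.

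Replacing $f_i(\theta)$ by $\lambda f_i(\theta/\lambda)$ reduces the problem to $\lambda=1$, **which all algorithms and proofs assume**. Put $G=\frac1n\sum_i g_i$ and $H(\theta)=G(\theta)+\theta$, a subgradient of $\Phi$. Then $\theta^*\in[-1,1]^d$ and
$$\tfrac12\|z\|^2\le\Phi(\theta^*+z)-\Phi(\theta^*)\le2\sqrt d\,\|z\|+\tfrac12\|z\|^2. \tag{1}$$

### B. Conventions for our protocols

The server visits the vehicles in a uniformly random order. A *block* is a set of vehicles in consecutive positions. For a quantity $\varphi_i$, let $\varphi_P$ be its average over a set $P$, and let $\bar\varphi$ be its average over all vehicles. For an anchor $a$, define
$$\Delta_i(\theta)=g_i(\theta)-g_i(a),\qquad D_i(\theta)=f_i(\theta)-f_i(a)-\langle g_i(a),\theta-a\rangle .$$
The function $D_i$ is nonnegative, convex and $2\sqrt d$-Lipschitz, with subgradient $\Delta_i$.

With a sufficiently large absolute constant $C_0$, set
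$$\gamma=n^{-3/7},\qquad \eta=n^{-2/7},\qquad \Lambda=C_0d^4\ln^2n,\qquad k=\lceil72d\Lambda/\gamma^2\rceil .$$
The notation $\tilde O$ hides factors $C(d\ln n)^C$.

To *estimate* $H(p)$, the server takes the next $k$ vehicles for each coordinate. They report that coordinate of $g_i(p)$ by `Three-Outputs`. The vector of averages plus $p$ is denoted $\hat H(p)$. Let $\mathcal A$ be the event that every estimate made satisfies $\|\hat H(p)-H(p)\|\le\gamma$.

**Lemma 2.** Let $\mathcal F$ be a family of nonnegative functions on the vehicles, fixed before the order is drawn, with $2\ln(2n^5|\mathcal F|)\le\Lambda$. With probability at least $1-n^{-3}$, all $\varphi\in\mathcal F$, blocks $P$ and $s\in(0,1]$ satisfy
$$|\varphi_P-\bar\varphi|\le\min\Big\{s\bar\varphi+\frac{\Lambda\max\varphi}{s|P|},\ \ 2\sqrt{\Lambda/|P|}\,\max\varphi\Big\}. \tag{2}$$
Suppose also that $\epsilon\ge1$ and that $\mathcal F$ contains $i\mapsto1+g_i(p)_j$ for all $j$ and all possible estimation points $p$. Then $\mathbb P[\mathcal A]\ge1-2n^{-3}$.

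*Proof.* See Appendix A.

## IV. Problem Formation

For a protocol with output $\hat\theta$, let
$$\mathrm{Risk}=\sup_{\text{datasets}}\mathbb E\big[\Phi(\hat\theta)-\Phi(\theta^*)\big].$$
The expectation is over the randomness of the protocol only. We minimize this quantity over $\epsilon$-LDP protocols.

**Theorem 1.** For $d\ge1$, $\epsilon\ge d$ and $n\ge(2d/\sigma)^C$,
$$\frac{d\,e^{-2\epsilon/(d+2)}}{9\lambda n}\le\inf_{\epsilon\text{-LDP}}\mathrm{Risk}\le C\,\frac{d\,e^{-2\epsilon/(d+2)}}{\lambda n}.$$
The upper bound is attained by a one-report protocol in which each vehicle evaluates at most two subgradients.

The proof is completed at the end of Section VII.

## V. Lower Bounds

We begin with the obstacle that no choice of mechanism can remove.

**Theorem 2.** For $n\ge C$, every one-gradient protocol, private or not, has $\mathrm{Risk}\ge cd/(\lambda n)$. This holds already for losses $f_i(\theta)=\|\theta-z_i\|_1$.

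*Proof.* See Appendix B.

The next bound allows arbitrary messages and repeated participation.

**Theorem 3.** For all $n,d\ge1$ and $\epsilon>0$, every $\epsilon$-LDP protocol has $\mathrm{Risk}\ge d\sigma^2/(9\lambda n)$, already for linear losses.

*Proof.* Let $f_i(\theta)=\langle x_i,\theta\rangle$ with independent uniform $x_i\in[-1,1]^d$. The excess risk is $\frac12\|\hat\theta+\bar x\|^2$. Given the coins and the transcript, the $x_i$ are independent with densities $2^{-d}h_i$, where $\sup h_i\le e^\epsilon\inf h_i$. Let $v_i$ be the trace of the posterior covariance of $x_i$.

If $\inf h_i\ge\sigma^2$, the posterior contains the uniform law with weight $\sigma^2$, so $v_i\ge d\sigma^2/3$. Otherwise its density is at most $2^{-d}e^\epsilon\sigma^2=(2\sigma)^{-d}$, so its entropy is at least $d\ln(2\sigma)$. The entropy is also at most $\frac d2\ln(2\pi e\,v_i/d)$. In both cases $v_i\ge2d\sigma^2/(\pi e)$. The posterior risk is at least $\sum_iv_i/(2n^2)$, and $\pi e<9$. ∎

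A one-report protocol has a *first group of size $m$* if it chooses $m$ vehicles and their randomizers before seeing any message.

**Theorem 4.** Let $\epsilon\ge d$ and $n\ge C(\epsilon/d)^3$. Every one-report $\epsilon$-LDP protocol with a first group of size $m\ge1$ has
$$\mathrm{Risk}\ge c\,\frac mn\Big(\frac d\epsilon\Big)^2\frac d{\lambda n}.$$

*Proof.* See Appendix C.

**Remark 1.** In this range, a protocol with a bounded number of equal groups gains at most a polynomial factor in $\epsilon/d$. Taking $m=1$ shows that a one-report protocol needs $n\ge c(d/\epsilon)^2\sigma^{-2}$ to attain the rate of Theorem 1. Hence a requirement on $n$ that is polynomial in $1/\sigma$ cannot be dropped for such protocols.

## VI. Protocol for a Single Model Parameter

Here $d=1$ and $\epsilon\ge2$, so $\sigma^3=e^{-\epsilon}$. A vehicle will report an anchor gradient and a gradient difference together. Dividing the budget between them in fixed proportions would worsen the exponent. The following mechanism lets each of them use all but a constant of the budget.

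**`Flagged` mechanism.** The input is $(x,\delta)\in[-1,1]\times[0,2]$. Put $\tau=e^{1-\epsilon}$. Draw a bit $B$ with
$$\mathbb P[B=1]=\tfrac12\big(\tau+(1-\tau)\delta/2\big).$$
Apply `Grid` to $x$, with budget $1$ if $B=1$ and budget $\epsilon-1$ if $B=0$, to obtain $Y$. Output $Y$ and $Z=2(2B-\tau)/(1-\tau)$.

**Lemma 3.** `Flagged` is $\epsilon$-LDP, with $\mathbb EY=x$, $\mathbb EZ=\delta$, $|Z|\le C$, and
$$\mathbb E(Y-x)^2\le C(\sigma^2+\delta),\qquad \mathbb EZ^2\le C(\sigma^3+\delta).$$

*Proof.* See Appendix A.

Let $L=\lceil\log_2(4n^2)\rceil$, and let $\Gamma$ be the grid on $[-2,2]$ with spacing $h=2^{2-L}\le n^{-2}$.

**Algorithm 1.**

1. *Localize, using the first $m_1=2Lk$ vehicles.* Run two bisections of $[-2,2]$ for $L$ steps each, estimating $H$ at each midpoint $p$.
   - The first keeps the right half if $\hat H(p)<-\gamma$, and the left half otherwise. Let $a$ be its final right endpoint.
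   - The second keeps the left half if $\hat H(p)>\gamma$, and the right half otherwise. Let $b$ be the larger of $a$ and its final left endpoint. Put $I=[a,b]$.
2. *Find a pilot, using the next $\lceil n/3\rceil$ vehicles.* Start at $x_1=0$. The $t$-th vehicle reports $g_i(a)$ by `Grid` with budget $\epsilon-1$. It also reports $g_i(x_t)$ by `Grid` with budget $1$, giving $Y_t'$. Let $x_{t+1}$ be the projection of $x_t-\frac2{t+1}(Y_t'+x_t)$ onto $[-1,1]$. Call the last iterate $\tilde x$.
3. *Learn the shape, using the block $P$ of remaining vehicles.* For each $i\in P$, draw an independent point $X_i$ with density
$$\pi(x)=\tfrac{\sqrt n}4\big(1+\sqrt n\,|x-\tilde x|\big)^{-3/2}.$$
The vehicle applies `Flagged` to $\big(g_i(a),\ \Delta_i(X_i)\mathbf 1[X_i\in I]\big)$, giving $(Y_i,Z_i)$.
4. Let $\ell$ be the average of all reports of $g_i(a)$ in Steps 2 and 3. Output a minimizer over $\Gamma\cap I$ of $\hat D(\theta)+\ell\theta+\theta^2/2$, where
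$$\hat D(\theta)=\frac1{|P|}\sum_{i\in P}\frac{Z_i\,\mathbf 1[a<X_i\le\theta]}{\pi(X_i)}.$$

**Theorem 5.** For $d=1$, $\epsilon\ge2$ and $n\ge(2/\sigma)^C$, Algorithm 1 is a one-report $\epsilon$-LDP protocol with $\mathrm{Risk}\le C\sigma^2/(\lambda n)$.

*Proof.* See Appendix D.

## VII. Protocol for Multiple Model Parameters

In several dimensions, gradient differences can be large in some directions and small in others. Rounding them in an arbitrary basis spreads noise into all directions. We therefore first learn an ellipsoid adapted to the objective, and then apply `Three-Outputs` along its axes.

In this section, $\epsilon\ge1$, $0<\alpha\le1/8$ and $n\ge(2d/\alpha)^C$. Let $\mathcal M$ be any unbiased $\epsilon$-LDP mechanism on $[-1,1]^d$ with worst-case variance $V\le10d^2$. Put
$$T=\lfloor24d^2\ln(10d/\gamma^2)\rfloor+1,\quad m_1=2d^2Tk,\quad m=\lceil\alpha n\rceil,$$
$$\rho=6d^{5/2}\gamma m/\eta,\qquad W_t=t(t+1)/2 .$$
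Then $m_1=\tilde O(n^{6/7})\le\alpha n$. For an ellipsoid $\mathcal E$, write $a$ for its center, $u_j$ for its orthonormal principal directions, and $4dr_j$ for its semi-axes. Put $v_j=r_ju_j$. All ties are broken by a fixed rule.

**Algorithm 2.**

1. *Localize, reserving the first $m_1$ vehicles.* Start with the ball $\mathcal E$ of radius $2\sqrt d$ about $0$. In each round, estimate $H$ at the $2d$ points $a\pm v_j$. If one such point $p$ has $\langle\hat H(p),p-a\rangle\ge\gamma^2$, replace $\mathcal E$ by the minimum-volume ellipsoid containing
$$\mathcal E\cap\{\theta:\langle\hat H(p),\theta-a\rangle\le2\langle\hat H(p),p-a\rangle\}.$$
Otherwise end this step. Output $0$ if it does not end within $T$ rounds, or if it ends with $\mathcal E\not\subset[-2,2]^d$.
2. *Estimate the anchor gradient.* The next $n-m_1-m$ vehicles report $\mathcal M(g_i(a))$. Let $\ell$ be their average, and put $\psi(\theta)=\langle\ell+a,\theta-a\rangle+\frac12\|\theta-a\|^2$.
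3. *Descend, using the last $m$ vehicles.* For $t=1,\dots,m$, let $\theta_t$ minimize over $\mathcal E$ the function
$$L_t(\theta)=\sum_{s<t}s\langle Z_s,\theta\rangle+W_t\psi(\theta)+\frac\rho2\sum_j\frac{\langle\theta-a,u_j\rangle^2}{r_j^2}.$$
Draw $j$ uniformly from $\{1,\dots,d\}$. The next vehicle applies `Three-Outputs` to $\langle\Delta_i(\theta_t),u_j\rangle/(2\sqrt d)$, giving $Y$. Set $Z_t=2d^{3/2}Yu_j$.
4. Output $\hat\theta=\sum_t t\,\theta_t/W_m$.

For the final ellipsoid, define
$$\delta_i=\sum_j\big(D_i(a+v_j)+D_i(a-v_j)\big),\qquad \zeta=\ell-G(a),$$
$$\Psi(\theta)=\bar D(\theta)+\psi(\theta)=\Phi(\theta)-\Phi(a)+\langle\zeta,\theta-a\rangle .$$
Let $\theta^\circ$ minimize $\Psi$ over $\mathcal E$. The next three lemmas analyze the first three steps.

**Lemma 4.** We have $\mathbb P[\mathcal A]\ge1-2n^{-3}$. On $\mathcal A$, Step 1 ends with $\theta^*\in\mathcal E\subset[-2,2]^d$ and
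$$r_j\le2\gamma,\qquad |\langle H(a),v_j\rangle|\le2\gamma^2,\qquad \bar\delta\le3d\gamma^2 .$$

**Lemma 5.** $\big(n\,\mathbb E[\|\zeta\|^2\mid\mathcal A]\big)^{1/2}\le(1+3\alpha)\sqrt V+C\sqrt{d\alpha}$.

**Lemma 6.** $\mathbb E[\Psi(\hat\theta)-\Psi(\theta^\circ)\mid\mathcal A]\le C(d^3e^{-\epsilon}+n^{-1/8})/m$.

*Proofs.* See Appendices E, F and G.

**Theorem 6.** Under the assumptions of this section, Algorithm 2 is a one-report $\epsilon$-LDP protocol with
$$\sqrt{2\lambda n\,\mathrm{Risk}}\le(1+3\alpha)\sqrt V+C\sqrt{d\alpha}+C\sqrt{\frac{d^3e^{-\epsilon}+n^{-1/8}}\alpha}.$$

*Proof.* Each vehicle uses at most one $\epsilon$-LDP mechanism. On $\mathcal A$, put $\beta=\Psi(\hat\theta)-\Psi(\theta^\circ)$. Strong convexity gives $\|\hat\theta-\theta^\circ\|\le\sqrt{2\beta}$ and $\Psi(\theta^*)\ge\Psi(\theta^\circ)+\frac12\|\theta^*-\theta^\circ\|^2$. Hence
$$\Phi(\hat\theta)-\Phi(\theta^*)\le\beta-\tfrac12\|\theta^*-\theta^\circ\|^2+\|\zeta\|\big(\|\theta^*-\theta^\circ\|+\sqrt{2\beta}\big)\le\tfrac12\big(\|\zeta\|+\sqrt{2\beta}\big)^2 .$$
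Apply Minkowski's inequality and Lemmas 5 and 6. The output always lies in $[-2,2]^d$, so by (1) the complement of $\mathcal A$ adds at most $Cdn^{-3}$ to the risk. ∎

**Corollary 1.** Fix $d\ge3$, and let $\mathcal M_\epsilon$ be unbiased $\epsilon$-LDP mechanisms with worst-case variances $V_\epsilon\le10d^2$. With $\alpha=e^{-\epsilon/2}$, Algorithm 2 satisfies
$$\limsup_{n\to\infty}2\lambda n\,\mathrm{Risk}\le(1+o(1))V_\epsilon\qquad(\epsilon\to\infty).$$

*Proof.* As $n\to\infty$, the last two terms of Theorem 6 have a limit of at most $Cd^{3/2}e^{-\epsilon/4}=o(\sigma)$. Theorem 3 with $n=1$ gives $V_\epsilon\ge2d\sigma^2/9$. ∎

For linear losses, averaging the reports of $\mathcal M_\epsilon$ has risk exactly $V_\epsilon/(2\lambda n)$. Corollary 1 therefore carries even a constant-factor improvement in variance over to general convex losses.

*Proof of Theorem 1.* The lower bound is Theorem 3. For $d=1$ and $\epsilon\ge2$, the upper bound is Theorem 5. In the other cases, apply Theorem 6 with `Grid` and $\alpha=\sigma^2/8$. Since $n^{-1/8}\le\sigma^4$, it suffices to check that $d^2e^{-\epsilon}\le C\sigma^4$. This is immediate for $d=1$ and $\epsilon<2$. For $d\ge2$,
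$$d^2e^{-\epsilon}\sigma^{-4}=d^2e^{-\epsilon(d-2)/(d+2)}\le d^2e^{-d(d-2)/(d+2)}\le C.\qquad∎$$

## VIII. Conclusion

For regularized convex learning with $\epsilon\ge d$ and enough vehicles, the optimal excess empirical risk has order $d\,e^{-2\epsilon/(d+2)}/(\lambda n)$. No mechanism brings LDP-FedSGD below order $d/(\lambda n)$, yet the optimum needs only one report per vehicle.

These are worst-case statements about the empirical objective, and they do not remove the sampling error of the population risk. We have not optimized the polynomial threshold on $n$ or tested the protocols experimentally. The exact threshold remains open, as does the extension of Corollary 1 to $d\le2$.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* Each output has probability between $\frac{\kappa K^{-d}}{1+\kappa}$ and $\frac{1+\kappa K^{-d}}{1+\kappa}$. The ratio of these bounds is $e^\epsilon$. The uniform grid point has mean zero, so the output is unbiased.

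Rounding adds variance at most $(K-1)^{-2}$ in each coordinate. Hence
$$\mathbb EY_j^2-x_j^2\le\kappa+(1+\kappa)(K-1)^{-2}+\kappa(1+\kappa).$$
For `Grid`, $K-1\ge1/(3\sigma)$. If $K\le1/\sigma$, then $K^de^{-\epsilon}\le\sigma^2$. Otherwise $K=2$ and $K^de^{-\epsilon}\le1<4\sigma^2$. Thus $\kappa\le1.6\min\{1,4\sigma^2\}$, which proves (a).

For `Three-Outputs`, $\mathbb EY^2=(1+\kappa)|x|+\frac23\kappa(1+\kappa)$ and $\kappa\le4.75e^{-\epsilon}\le1.75$. This proves (b). ∎

*Lemma 2.* For a continuous convex function of a sample sum, the expectation without replacement is at most the expectation with replacement [23, Theorem 4]. So Bernstein's inequality applies to each block. With probability at least $1-2e^{-\Lambda/2}$,
$$|\varphi_P-\bar\varphi|\le\sqrt{\frac{\Lambda\bar\varphi\max\varphi}{|P|}}+\frac{\Lambda\max\varphi}{3|P|}.$$
The AM–GM inequality gives the first bound in (2). The second follows by taking $s=\sqrt{\Lambda/|P|}$ if this is at most $1$, and is trivial otherwise. Take a union bound over $\mathcal F$ and the at most $n^2$ blocks.

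Under (2), each coordinate of each estimate has sampling error at most $4\sqrt{\Lambda/k}\le\gamma/(2\sqrt d)$. By Hoeffding's inequality, its mechanism noise exceeds $\gamma/(2\sqrt d)$ in absolute value with conditional probability at most $2e^{-\Lambda}$. There are at most $n$ such averages. ∎

*Lemma 3.* We have $\mathbb P[B=1]\in[\tau/2,1/2]$. An output with $B=1$ therefore has likelihood ratio at most $e/\tau=e^\epsilon$. An output with $B=0$ has ratio at most $2e^{\epsilon-1}\le e^\epsilon$. Both means follow from the definition. Finally, $\mathbb P[B=1]\le C(\sigma^3+\delta)$, while
$$\mathbb E(Y-x)^2\le9\,\mathbb P[B=1]+C\sigma^2,\qquad \mathbb EZ^2\le C\big(\mathbb P[B=1]+\tau^2\big).\qquad∎$$

### B. Proof of Theorem 2

First let $d=1$, $f_i(\theta)=|\theta-z_i|$, and let $g_i$ be the right derivative. Under the prior $\mathbb P_p$, the $z_i$ are independent, equal to $0$ with probability $p$ and to each of $\pm2$ with probability $(1-p)/2$.

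We may fix the server's coins, give it exact answers, and assume that it queries every vehicle. Queries outside $[-2,2)$ have known answers, so we may also assume that there are none. Let $s_t=-1$ if the $t$-th query point is negative, and $s_t=1$ otherwise. Let $y_t\in\{\pm1\}$ be the answer. Given the past, it has probability $(1+ps_ty_t)/2$.

Put $N_s=\#\{t:s_t=y_t=s\}$. Let $E$ be the event that some sign $s$ satisfies
$$N_s\ge n/10,\qquad s\bar y\ge n^{-1/2}.$$
Under $\mathbb P_0$, each of the sequences $(y_t)$ and $(s_ty_t)$ consists of independent uniform signs. For large $n$, with probability at least $3/4$, the first $\lfloor n/2\rfloor$ answers include at least $n/5$ with $y_t=s_t$ and have sum at most $2\sqrt n$ in absolute value. They then determine a sign $s$ with $N_s\ge n/10$. By the central limit theorem, the remaining answers satisfy $s\sum y_t\ge3\sqrt n$ with probability bounded below. Thus $\mathbb P_0[E]\ge2\kappa$ for an absolute constant $\kappa\in(0,1/2]$.

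Take $p=\kappa/\sqrt n$. The likelihood ratio of the transcripts has second moment $(1+p^2)^n\le e^{\kappa^2}$ under $\mathbb P_0$. Their total variation distance is therefore at most $\frac12\sqrt{e^{\kappa^2}-1}\le\kappa$. So the two transcript laws have common mass at least $\kappa$ on $E$.

Fix a transcript in $E$, say with $s=1$. The other case is symmetric. Under $\mathbb P_0$, we have $\theta^*=-\bar y$. Under $\mathbb P_p$, each of the $N_1$ vehicles has $z_i=0$ independently with posterior probability $2p/(1+p)\ge p$. Their number $Q$ is at least $\kappa\sqrt n/20$ with probability at least $1/2$, for large $n$. The average loss has slope $\bar y-2Q/n$ on $(-2,0)$, so in that case
$$\theta^*\ge-\max\{\bar y-2Q/n,0\}\ge-\bar y+w,\qquad w=\frac{\kappa}{10\sqrt n}.$$
For any output, the two posterior mean squared errors thus sum to at least $w^2/8$. Under the equal mixture of the priors, $\mathbb E(\hat\theta-\theta^*)^2\ge\kappa w^2/16\ge c/n$.

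For general $d$, draw the data of each coordinate independently from this mixture. The objective separates over coordinates. The one-dimensional bound applies to each, since the server could simulate the others. Sum the bounds and use (1). ∎

### C. Proof of Theorem 4

Let $K=\lceil12\epsilon/d\rceil$ and $I_l=[\frac l{4K},\frac{l+1}{4K})$ for $0\le l<K$. Draw independent uniform indices $J_j\in\{0,\dots,K-1\}$ and independent uniform bits $\xi_{ijl}$. Given $J$, draw independent $s_{ij}\in\{\pm3/4\}$ with means $-(2J_j+1)/(4K)$.

Let $f_i$ be separable, with $j$-th partial derivative
$$s_{ij}\ \text{ for }\theta_j<0,\qquad s_{ij}+\frac{l+\xi_{ijl}}{4K}\ \text{ on }I_l,\qquad s_{ij}+\frac14\ \text{ for }\theta_j\ge\frac14 .$$
These derivatives are nondecreasing and lie in $[-1,1]$. Define
$$\tilde\theta_j=-\frac1n\sum_i\Big(s_{ij}+\frac{J_j+\xi_{ijJ_j}}{4K}\Big).$$
Given $J$, its mean is the midpoint of $I_{J_j}$. It equals $\theta_j^*$ whenever it lies in that interval. By Hoeffding's inequality and $n\ge CK^3$,
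$$\mathbb E\|\tilde\theta-\theta^*\|^2\le8d\,e^{-n/(128K^2)}\le\frac d{512K^2n^2}. \tag{3}$$

Fix the server's coins. For $i$ in the first group, let $Y_i$ be its message and put $\pi_{ijl}=\mathbb P[\xi_{ijl}=1\mid Y_i,s_i]$. For each value of $s_i$, privacy bounds the mutual information between $\xi_i$ and $Y_i$ by $\epsilon$. Independence of the bits and Pinsker's inequality give
$$2\sum_{j,l}\mathbb E\big[(\pi_{ijl}-\tfrac12)^2\mid s_i\big]\le\epsilon .$$
The likelihood of $s_{ij}$ varies with $J_j$ by a factor of at most $3$, so $\mathbb P[J_j=l\mid s_i]\le3/K$. Moreover, $J$ is independent of $(\xi_i,Y_i)$ given $s_i$. Therefore
$$\sum_j\mathbb E\big[\pi_{ijJ_j}(1-\pi_{ijJ_j})\big]\ge\frac d4-\frac{3\epsilon}{2K}\ge\frac d8 .$$

Now give the server $J$, all the $s_i$, and all data outside the first group. It can then simulate every later message. The vectors $\xi_i$ of the first group remain independent a posteriori, with marginals $\pi_{ijl}$. Hence $\mathbb E\|\hat\theta-\tilde\theta\|^2\ge md/(128K^2n^2)$. By (3),
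$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\tfrac12\mathbb E\|\hat\theta-\tilde\theta\|^2-\mathbb E\|\tilde\theta-\theta^*\|^2\ge\frac{md}{512K^2n^2}.$$
Conclude with (1) and $K\le13\epsilon/d$. ∎

### D. Proof of Theorem 5

Privacy follows from Lemmas 1 and 3, and from composition in Step 2. Note that $m_1=\tilde O(n^{6/7})$, so $|P|\ge n/3$.

Apply Lemma 2 to the functions $1+g_i(p)$ for $p\in\Gamma$, and $D_i(\theta)$ for all anchors and arguments in $\Gamma$. There are $O(n^4)$ of them. Since the output lies in $[-2,2]$, the complement of $\mathcal A$ contributes $O(n^{-3})$. We condition on $\mathcal A$ from now on. It is determined by Step 1, so the remaining vehicles are still in uniform order.

*Localization.* The first bisection maintains $H<0$ at its left end and $H\ge-2\gamma$ at its right end. The second maintains $H\le2\gamma$ at its left end and $H>0$ at its right end. Thus some $\theta^\circ\in\Gamma\cap I$ is within $h$ of $\theta^*$, and
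$$b-a+\bar\Delta(b)=H(b)-H(a)\le4\gamma .$$
On $I$ it follows that
$$0\le\Delta_P\le12\gamma\le\sigma^3,\qquad D_i\le8\gamma,\qquad \bar D\le16\gamma^2 .$$
Using (2) with $s=\eta$, we obtain
$$\mathbb E\max_{\Gamma\cap I}|D_P-\bar D|=\tilde O\Big(\eta\gamma^2+\frac\gamma{\eta n}\Big)=\tilde O(n^{-8/7}). \tag{4}$$

*Anchor error.* Put $\zeta=\ell-G(a)$. Given the order and Step 1, the errors of the anchor reports are martingale differences with variances at most $C(\sigma^2+\Delta_i(b))$. By (2), omitting the first $m_1$ vehicles changes the average of $g_i(a)$ by $\tilde O(\sqrt{m_1}/n)$. Hence
$$\mathbb E\zeta^2\le C(\sigma^2+\gamma)/n+\tilde O(n^{-8/7})\le C\sigma^2/n. \tag{5}$$

*Pilot.* Choose $g_i^*\in\partial f_i(\theta^*)$ with average $-\theta^*$. Let $P_t$ be the set of vehicles unused before iteration $t$, and put $\nu_t=g^*_{P_t}+\theta^*$. Since $|P_t|\ge n/3$, we have $\mathbb E\nu_t^2\le C/n$. Monotonicity of subgradients gives
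$$(x_t-\theta^*)\big(g_{P_t}(x_t)+x_t\big)\ge(x_t-\theta^*)(x_t-\theta^*+\nu_t)\ge\tfrac12(x_t-\theta^*)^2-\tfrac12\nu_t^2 .$$
The next vehicle is uniform in $P_t$, and $|Y_t'+x_t|\le4$. So $U_t=\mathbb E(x_t-\theta^*)^2$ satisfies
$$U_{t+1}\le\frac{t-1}{t+1}U_t+\frac C{(t+1)^2}.$$
Multiplying by $t(t+1)$ and summing gives $\mathbb E(\tilde x-\theta^*)^2\le C/n$. Therefore $R=1+\sqrt n\,|\tilde x-\theta^\circ|$ satisfies $\mathbb ER\le C$. Also $R\le4\sqrt n$.

*Shape error.* Condition on the order and on Steps 1 and 2. The summands of $\hat D$ are independent, and $\mathbb E\hat D(\theta)=\int_a^\theta\Delta_P=D_P(\theta)$ on $I$. Put $M=\hat D-D_P$ and
$$h_l=2^l\sigma\sqrt{R/n},\qquad I_l=I\cap[\theta^\circ-h_l,\theta^\circ+h_l],\qquad M_l=\sup_{\theta\in I_l}|M(\theta)-M(\theta^\circ)| .$$
Only indices $l\ge0$ with $2^l\le8\sqrt n/\sigma$ are needed to cover $I$.

On $I_l$ we have $1/\pi\le C(2^lR)^{3/2}/\sqrt n$. Let $A_i=Z_i\mathbf 1[X_i\in I_l]/(|P|\pi(X_i))$. Lemma 3 and $\Delta_P\le\sigma^3$ give
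$$\sum_i\mathbb EA_i^2\le\frac{C\sigma^3}n\cdot h_l\cdot\frac{(2^lR)^{3/2}}{\sqrt n}=C\,2^{5l/2}h_0^4 .$$
Also $A_i^2\le C(2^lR)^3/n^3\le C2^{5l/2}h_0^4$, because $2^{l/2}R\le Cn^{3/4}\sigma^{-1/2}\le C\sigma^4n$.

Symmetrize with independent signs and condition on all $(X_i,Z_i)$. Sorted outward from $\theta^\circ$ on either side, the symmetrized increments are partial sums of independent centered terms. Doob's and Khintchine's inequalities yield
$$\mathbb EM_l^4\le C\,\mathbb E\Big(\sum_iA_i^2\Big)^2\le C\,2^{5l}h_0^8 .$$
Define
$$S=\sup_{\theta\in I}\Big(|M(\theta)-M(\theta^\circ)|-\frac{(\theta-\theta^\circ)^2}{16}\Big)\le M_0+\sum_{l\ge1}\Big(M_l-\frac{h_{l-1}^2}{16}\Big)_+ .$$
Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the conditional mean of $S$ is at most $Ch_0^2\sum_{l\ge0}2^{-l}$. Averaging over $R$ gives
$$\mathbb ES\le C\sigma^2/n. \tag{6}$$

*Conclusion.* Up to an additive constant, Step 4 minimizes $\Phi(\theta)+\zeta\theta+(D_P-\bar D)(\theta)+M(\theta)$. Put $X=\Phi(\hat\theta)-\Phi(\theta^*)$ and $z=|\hat\theta-\theta^\circ|$. Compare $\hat\theta$ with $\theta^\circ$, and use $|\zeta|z\le4\zeta^2+z^2/16$. This gives
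$$X\le Ch+4\zeta^2+2\max_{\Gamma\cap I}|D_P-\bar D|+S+z^2/8 .$$
By (1), $z^2/8\le X/2+h^2/4$. Rearranging and applying (4)–(6) proves the theorem. ∎

### E. Proof of Lemma 4

*Probability.* Each coordinate average takes at most $2k+1\le3n$ values. Hence all ellipsoids used in Step 1 belong to a fixed collection of size at most $T(3n)^{2d^2T}$. For each member, put the following into $\mathcal F$:

- the functions $1+g_i(p)_j$ for $p=a$ and for the $2d$ test points;
- the function $\delta_i$;
- if the ellipsoid lies in $[-2,2]^d$, the functions $D_i(\theta)$ for $\theta$ in an $n^{-2}$-net of it, of size at most $(C\sqrt d\,n^2)^d$.

Then $\ln|\mathcal F|\le Cd^4\ln^2n$, so Lemma 2 applies.

*Termination.* Work on $\mathcal A$. For each test point $p$ and every $\theta$, strong convexity gives
$$\Phi(\theta)\ge\Phi(p)+\langle\hat H(p),\theta-p\rangle-\gamma\|\theta-p\|+\tfrac12\|\theta-p\|^2\ge\Phi(p)+\langle\hat H(p),\theta-p\rangle-\tfrac12\gamma^2. \tag{7}$$
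Let $\mathcal S=\{\Phi\le\Phi(\theta^*)+\gamma^2/2\}$. By (1), this set lies in the initial ball and contains a ball of radius $\gamma^2/(5\sqrt d)$. By (7), its points satisfy $\langle\hat H(p),\theta-p\rangle\le\gamma^2$. So no cut removes any of $\mathcal S$.

Map the current ellipsoid to the unit ball. The test point has norm $1/(4d)$, so after a rotation the retained points satisfy $x_1\le1/(2d)$. With $s=1/(3d)$, they lie in the ellipsoid
$$\|x\|^2+s(x_1+1)\Big(x_1-\frac1{2d}\Big)\le1 .$$
Completing the square shows that its squared volume relative to the ball is at most
$$\frac{(1+s/(2d)+s^2/4)^d}{1+s}\le\exp\Big(-\frac s2+\frac{ds^2}4+\frac{s^2}2\Big)\le e^{-1/(12d)} .$$
There are therefore at most $24d^2\ln(10d/\gamma^2)<T$ cuts.

*Final ellipsoid.* When Step 1 ends, (7) with $\theta=a$ gives $\Phi(a\pm v_j)-\Phi(a)\le3\gamma^2/2$. By convexity, the same bound holds for $|\langle H(a),v_j\rangle|$. Adding the two signs gives
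$$\bar D(a+v_j)+\bar D(a-v_j)+r_j^2\le3\gamma^2 ,$$
which proves the bounds on $r_j$ and $\bar\delta$. Finally, $\mathcal E$ contains $\theta^*$ and has diameter at most $16d\gamma\le1$. ∎

### F. Proof of Lemma 5

Condition on $\mathcal A$, which is determined by Step 1. Let $S_1,S_2,S_3$ be the blocks of the three steps, and put $n_2=|S_2|\ge(1-3\alpha)n$. Evaluating all gradients at $a$,
$$\zeta=(\ell-g_{S_2})-\frac m{n_2}\big(g_{S_3}-g_{S_2\cup S_3}\big)-\frac{m_1}{n-m_1}\big(g_{S_1}-G\big).$$
The first term has second moment at most $V/n_2$. Given Step 1, $S_3$ is a uniform $m$-subset of $S_2\cup S_3$, so the second term has second moment at most $dm/n_2^2$. The third is $\tilde O(\sqrt{m_1}/n)=\tilde O(n^{-4/7})$ when (2) holds. It is always at most $2\sqrt d$ in norm, and (2) fails with conditional probability at most $2n^{-3}$.

Apply Minkowski's inequality, together with $(1-3\alpha)^{-1/2}\le1+3\alpha$ and $n\ge(2d/\alpha)^C$. ∎

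### G. Proof of Lemma 6

All expectations are conditional on $\mathcal A$.

*Regret.* In the basis $(u_j)$, the Hessian of $L_t$ is diagonal with entries $W_t+\rho/r_j^2$. Put $L_t^+=L_t+t\langle Z_t,\cdot\rangle$, and let $L_0^+$ be the term containing $\rho$. Then $L_t=L_{t-1}^++t\psi$, and strong convexity gives
$$\min_{\mathcal E}L_t^+\ge\min_{\mathcal E}L_{t-1}^++t\psi(\theta_t)+t\langle Z_t,\theta_t\rangle-N_t,\qquad N_t=\sum_j\frac{t^2\langle Z_t,u_j\rangle^2}{2(W_t+\rho/r_j^2)} .$$
On $\mathcal E$ we have $0\le L_0^+\le8d^2\rho$. Summing over $t$ gives, for every $w\in\mathcal E$,
$$\sum_tt\big(\langle Z_t,\theta_t-w\rangle+\psi(\theta_t)-\psi(w)\big)\le8d^2\rho+\sum_tN_t. \tag{8}$$

*Noise.* Apply the subgradient inequality for $D_i$ at $\theta$ to the points $a\pm v_j$. Since $D_i\ge0$,
$$|\langle\Delta_i(\theta),v_j\rangle|\le\langle\Delta_i(\theta),\theta-a\rangle+\delta_i. \tag{9}$$
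Condition on the past and on the vehicle $i$ used at time $t$, and write $\Delta=\Delta_i(\theta_t)$. By Lemma 1,
$$\mathbb EZ_t=\Delta,\qquad \mathbb E\langle Z_t,u_j\rangle^2\le6d^{3/2}|\langle\Delta,u_j\rangle|+36d^2e^{-\epsilon}.$$
In $N_t$, keep only $\rho/r_j^2$ in the denominator for the first term, and only $W_t$ for the second. Using $t\le m$, $r_j\le2\gamma$, the definition of $\rho$ and (9), we get
$$\mathbb EN_t\le\frac{t\eta}d\sum_j|\langle\Delta,v_j\rangle|+36d^3e^{-\epsilon}\le t\eta\big(\langle\Delta,\theta_t-a\rangle+\delta_i\big)+36d^3e^{-\epsilon}. \tag{10}$$

*Cancellation.* The inner product in (10) need not be small. We cancel it by moving the comparator toward the anchor. Take $w=(1-\eta)\theta^\circ+\eta a$, which is determined before Step 3. Then $\psi(w)\le(1-\eta)\psi(\theta^\circ)$ and
$$\langle\Delta,\theta_t-w\rangle-\eta\langle\Delta,\theta_t-a\rangle=(1-\eta)\langle\Delta,\theta_t-\theta^\circ\rangle\ge(1-\eta)\big(D_i(\theta_t)-D_i(\theta^\circ)\big).$$
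Given the past, $i$ is uniform in the block $P_t$ of the last $m-t+1$ vehicles. Thus (8) and (10) imply
$$\sum_tt\,\mathbb EB_t\le8d^2\rho+36d^3e^{-\epsilon}m, \tag{11}$$
where
$$B_t=(1-\eta)\big(D_{P_t}(\theta_t)-D_{P_t}(\theta^\circ)\big)+\psi(\theta_t)-(1-\eta)\psi(\theta^\circ)-\eta\delta_{P_t}.$$

*Passing to all vehicles.* By Lemma 4, $\delta_i$ and $\max_{\mathcal E}D_i$ are $\tilde O(\gamma)$. When (2) holds, the net of Appendix E and the Lipschitz property give
$$|D_{P_t}-\bar D|\le\eta\bar D+\chi_t\ \text{ on }\mathcal E,\qquad \delta_{P_t}\le2\bar\delta+\chi_t,$$
with $\chi_t=\tilde O(\gamma/(\eta|P_t|))$. When (2) fails, the same inequalities hold with $\chi_t=\tilde O(1)$. Hence $\sum_tt\,\mathbb E\chi_t=\tilde O(m\gamma/\eta)$.

Let $\omega=\max_{\theta\in\mathcal E}|\langle H(a)+\zeta,\theta-a\rangle|$. Lemmas 4 and 5 give $\mathbb E\omega=\tilde O(\gamma^2+\gamma n^{-1/2})=\tilde O(\gamma^2)$. On $\mathcal E$ we have $\psi\ge-\omega$. Since $\Psi(\theta^\circ)\le\Psi(a)=0$, we also have $\bar D(\theta^\circ)\le\omega$. Consequently,
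$$\begin{aligned}B_t&\ge(1-\eta)^2\bar D(\theta_t)+\psi(\theta_t)-(1-\eta)\big(\Psi(\theta^\circ)+\eta\bar D(\theta^\circ)\big)-2\eta\bar\delta-3\chi_t\\&\ge(1-\eta)^2\big(\Psi(\theta_t)-\Psi(\theta^\circ)\big)-3\eta\omega-2\eta\bar\delta-3\chi_t .\end{aligned}$$
Insert this into (11), divide by $W_m\ge m^2/2$, and apply Jensen's inequality:
$$\mathbb E\big[\Psi(\hat\theta)-\Psi(\theta^\circ)\big]\le\frac{Cd^3e^{-\epsilon}}m+\tilde O\Big(\frac\gamma{\eta m}+\eta\gamma^2\Big)\le\frac{Cd^3e^{-\epsilon}+\tilde O(n^{-1/7})}m .$$
For $n\ge(2d/\alpha)^C$, the term $\tilde O(n^{-1/7})$ is at most $n^{-1/8}$. ∎
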